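# A Short Convergence Proof for the Generalized Bregman Alternating Direction Method of Multipliers

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the convergence theorem stated by Yao and Lu for the generalized Bregman alternating direction method of multipliers (ADMM) on nonconvex two-block problems. The setting requires one block with Lipschitz gradient, a constraint matrix of full column rank, and a twice differentiable 1-strongly convex kernel with Lipschitz gradient. For any relaxation factor in $(0,2)$ and any penalty parameter above an explicit threshold, the second subproblem contracts the constraint residual, and sufficient decrease follows at once. If the Bregman augmented Lagrangian is a Kurdyka-Łojasiewicz function, every bounded iterative sequence then has finite length and converges to a critical point. These hypotheses are implied by those of Yao and Lu, and we also recover their convergence rates. The proof bypasses their descent lemma, which we show can fail.

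## Keywords

Generalized Bregman ADMM, Nonconvex Optimization, Residual Contraction, Kurdyka-Łojasiewicz Inequality

## 1. Introduction

This paper concerns the linearly constrained problem

$$\min_{x,y}\ f(x)+g(y)\quad\text{s.t.}\quad Ax+y=b, \tag{1.1}$$

with $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ proper and lower semicontinuous, $g:\mathbb R^m\to\mathbb R$ smooth, $A\in\mathbb R^{m\times n}$ and $b\in\mathbb R^m$. Neither function need be convex. The classical ADMM minimizes

$$\mathcal L_\beta(x,y,\lambda)=f(x)+g(y)-\langle\lambda,Ax+y-b\rangle+\frac\beta2\|Ax+y-b\|^2 \tag{1.2}$$

in $x$, then in $y$, and then updates the multiplier $\lambda$.

Eckstein and Bertsekas [1] added a relaxation factor to this method. For nonconvex problems, convergence under the Kurdyka-Łojasiewicz (KL) inequality was proved by Li and Pong [2] and by Guo, Han and Wu [3], and the relaxed method was treated by Wang and Guo [4]. Tan and Guo [5] replaced the quadratic penalty by a Bregman distance $D_h$. Yao and Lu [6] combined the two modifications in the generalized Bregman ADMM:

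$$\begin{cases}
x^{k+1}\in\arg\min_x\ \mathcal L_\beta(x,y^k,\lambda^k),\\[2pt]
y^{k+1}\in\arg\min_y\left\{g(y)-\langle\lambda^k,y\rangle+\beta D_h\big(-y-(\alpha-1)y^k,\ \alpha(Ax^{k+1}-b)\big)\right\},\\[2pt]
\lambda^{k+1}=\lambda^k-\beta\left(\nabla h\big(\alpha(Ax^{k+1}-b)\big)-\nabla h\big(-y^{k+1}-(\alpha-1)y^k\big)\right).
\end{cases} \tag{1.3}$$

Their main result [6, Theorem 3.1] involves the Bregman augmented Lagrangian [6, (3.3)],

$$\mathcal L_\beta^h(x,y,\lambda)=\mathcal L_\beta(x,y,\lambda)+\beta D_h(-y,Ax-b). \tag{1.4}$$

It asserts that, if their Assumption A holds and $\mathcal L_\beta^h$ is a KL function, then a bounded sequence generated by (1.3) has finite length and converges to a critical point of $\mathcal L_\beta^h$.

The argument in [6] estimates the decrease of $\mathcal L_\beta^h$ through an auxiliary Lagrangian, several three-point identities, and separate computations for $\alpha\le1$ and $\alpha\ge1$. It then studies the set of limit points and applies the uniformized KL property. One step takes $x^{k+1}$ to minimize $\mathcal L_\beta^h$, whereas it minimizes $\mathcal L_\beta$. In fact $\mathcal L_\beta^h$ can increase along the iterates (Remark 3.2).

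The closest earlier analysis to ours is that of Themelis and Patrinos [7], for the kernel $h=\frac12\|\cdot\|^2$. They rewrite relaxed ADMM as Douglas-Rachford splitting and prove the decrease of an envelope function by a case analysis. For that kernel their parameter bounds are better than ours, but their computation uses the linearity of the update, which (1.3) lacks.

Our proof replaces these descent computations by one observation: *the $y$-step contracts the residual $Ax+y-b$*. This takes two triangle inequalities, and the ordinary descent lemma converts it into sufficient decrease of $\mathcal L_\beta$. We measure both the decrease and the subgradient at the point $(x^{k+1},y^k,\lambda^k)$, where the same residual controls them. The KL inequality at a single cluster point then gives a telescoping sum. No reformulation, three-point identity, case distinction in $\alpha$, or uniformized KL property is needed. The parameters only have to satisfy

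$$0<\alpha<2,\qquad \beta\ge\frac{3\ell}{1-|\alpha-1|}, \tag{1.5}$$

where $\ell$ is a Lipschitz constant of $\nabla g$. This range contains that of [6] (Remark 3.1).

**Remark 1.1** The devices that we combine with the residual contraction are known. The value $\mathcal L_\beta(x^{k+1},y^k,\lambda^k)$ corresponds to the envelope of [7], and (3.8) below is a form of the sandwich property [7, Proposition 3.3]. The same intermediate point is used in [8]. Passing a KL inequality to a smaller merit function through the monotonicity of $\varphi'$ appears in Bonettini, Ochs, Prato and Rebegoldi [9]. Trapping the iterates near one cluster point is Łojasiewicz's argument, as adapted to algorithms in [10] [11]. The rate analysis follows Attouch and Bolte [12]. Each of these steps is proved here in full.

Section 2 collects definitions and elementary facts. Section 3 proves convergence and then the rates. Section 4 concludes.

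## 2. Preliminaries

We first fix the notions used in the analysis.

**Definition 2.1** The Bregman distance of a differentiable convex function $h:\mathbb R^m\to\mathbb R$ is
$$D_h(u,v)=h(u)-h(v)-\langle\nabla h(v),u-v\rangle.$$

If $h$ is 1-strongly convex, then

$$D_h(u,v)\ge\tfrac12\|u-v\|^2,\qquad \|\nabla h(u)-\nabla h(v)\|\ge\|u-v\|. \tag{2.1}$$

**Lemma 2.1** ([13], descent lemma) If $G:\mathbb R^m\to\mathbb R$ has an $\ell$-Lipschitz gradient, then for all $u,v$,
$$|G(u)-G(v)-\langle\nabla G(v),u-v\rangle|\le\frac\ell2\|u-v\|^2.$$

**Definition 2.2** [14] Let $\Psi$ be proper, lower semicontinuous and finite at $w$. The Fréchet subdifferential $\hat\partial\Psi(w)$ consists of the vectors $\xi$ with
$$\Psi(u)\ge\Psi(w)+\langle\xi,u-w\rangle+o(\|u-w\|).$$
The limiting subdifferential $\partial\Psi(w)$ consists of the limits of vectors $\xi^j\in\hat\partial\Psi(u^j)$ with $u^j\to w$ and $\Psi(u^j)\to\Psi(w)$. The point $w$ is critical if $0\in\partial\Psi(w)$.

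**Remark 2.1** The definition gives $\hat\partial\Psi\subset\partial\Psi$, and $0\in\hat\partial\Psi(w)$ at a minimizer $w$. It also gives $\hat\partial(\Psi+G)(w)=\hat\partial\Psi(w)+\nabla G(w)$ whenever $G$ is differentiable at $w$.

**Definition 2.3** ([11], KL property) The function $\Psi$ has the KL property at $w^*\in\operatorname{dom}\partial\Psi$ if there are $\eta>0$, a neighborhood $U$ of $w^*$, and a continuous concave function $\varphi:[0,\eta)\to\mathbb R_+$ such that

i) $\varphi(0)=0$, and $\varphi$ is $C^1$ with $\varphi'>0$ on $(0,\eta)$;

ii) every $w\in U$ with $0<\Psi(w)-\Psi(w^*)<\eta$ satisfies
$$\varphi'\big(\Psi(w)-\Psi(w^*)\big)\,d\big(0,\partial\Psi(w)\big)\ge1.$$

It is a KL function if this holds at all points of $\operatorname{dom}\partial\Psi$.

## 3. Convergence Analysis

As in [6], the subproblems in (1.3) are taken to be solvable. Throughout, $\{w^k=(x^k,y^k,\lambda^k)\}$ is a sequence generated by (1.3), and the following assumption is in force.

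**Assumption 3.1**

i) $f$ is proper and lower semicontinuous, and $\nabla g$ is $\ell$-Lipschitz with $\ell>0$.

ii) $h:\mathbb R^m\to\mathbb R$ is twice differentiable and 1-strongly convex, and $\nabla h$ is $L_h$-Lipschitz.

iii) $A^{\mathrm T}A\succeq MI$ with $M>0$.

iv) $\alpha$ and $\beta$ satisfy (1.5).

**Remark 3.1** Assumption A of [6] implies Assumption 3.1. It contains the conditions on $f$, $h$ and $A$, with $L_h$ a Lipschitz constant of $\nabla h$ on every bounded subset of $\mathbb R^m$ (see Remark 3.3 for a constant that depends on the set). Its condition on $g$ is the first inequality in
$$\|\nabla g(u)-\nabla g(v)\|\le L\,\frac{D_h(u,v)+D_h(v,u)}{\|u-v\|}\le LL_h\|u-v\|\qquad(u\ne v),$$
and the second follows from Lemma 2.1. So i) holds with $\ell=LL_h$.

For iv), put $\kappa=\alpha-|\alpha-1|(L_h+L_h^2)$, $\bar\alpha=\max\{1,\alpha\}$ and $S=(\bar\alpha+6)LL_h^3$. The two parameter cases of [6] together say that
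$$\kappa>0,\qquad \beta\ge\frac{S+\sqrt{S^2+16\bar\alpha L^2L_h^3}}{4\kappa}.$$
Since $L_h\ge1$ by (2.1), we have $S\ge7\ell$ and $\kappa\le\alpha-2|\alpha-1|\le1-|\alpha-1|$. Hence $|\alpha-1|<1$ and $\beta\ge\frac72\ell/(1-|\alpha-1|)$, which gives (1.5).

Set $t=\ell/\beta$. Then (1.5) reads

$$|\alpha-1|\le1-3t,\qquad 0<t\le\tfrac13. \tag{3.1}$$

We denote the point reached after the $x$-step, its residual and its value by
$$u^k=(x^{k+1},y^k,\lambda^k),\qquad r^k=Ax^{k+1}+y^k-b,\qquad E_k=\mathcal L_\beta(u^k)=\min_x\mathcal L_\beta(x,y^k,\lambda^k).$$
Each $E_k$ is finite because $f$ is proper. The optimality conditions of the two subproblems, together with the multiplier update, give

$$A^{\mathrm T}(\lambda^k-\beta r^k)\in\hat\partial f(x^{k+1}),\qquad \lambda^k=\nabla g(y^k)\qquad(k\ge1). \tag{3.2}$$

The first lemma is the contraction on which the proof rests.

**Lemma 3.1** For $k\ge1$,

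$$\|Ax^{k+1}+y^{k+1}-b\|\le(1-t)\|r^k\|. \tag{3.3}$$

Consequently, with $K=2+2\ell+M^{-1/2}$,

$$\|y^{k+1}-y^k\|\le2\|r^k\|\qquad(k\ge1), \tag{3.4}$$

$$\|w^{k+1}-w^k\|\le K\big(\|r^k\|+\|r^{k-1}\|\big)\qquad(k\ge2). \tag{3.5}$$

**Proof.** Let $d=y^{k+1}-y^k$, so that the left side of (3.3) is $\|r^k+d\|$. The two arguments of $\nabla h$ in (1.3) differ by $\alpha r^k+d$. By (2.1) and (3.2),

$$\|\alpha r^k+d\|\le\frac1\beta\|\lambda^{k+1}-\lambda^k\|\le t\|d\|. \tag{3.6}$$

Thus $(1-t)\|d\|\le\alpha\|r^k\|$. Writing $\alpha(r^k+d)=(\alpha r^k+d)+(\alpha-1)d$ and using (3.6) and (3.1), we get
$$\alpha\|r^k+d\|\le(1-2t)\|d\|\le(1-t)^2\|d\|\le\alpha(1-t)\|r^k\|.$$
This proves (3.3), and (3.4) follows from $\|d\|\le\|r^k+d\|+\|r^k\|$. For (3.5), add to (3.4) the bounds $\|\lambda^{k+1}-\lambda^k\|\le2\ell\|r^k\|$ and
$$\|x^{k+1}-x^k\|\le M^{-1/2}\|r^k-(Ax^k+y^k-b)\|\le M^{-1/2}\big(\|r^k\|+\|r^{k-1}\|\big).\qquad\square$$

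**Lemma 3.2** Let $\delta=\frac\beta2t^2(1-t)>0$. For $k\ge1$,

$$E_k-E_{k+1}\ge\delta\|r^k\|^2. \tag{3.7}$$

**Proof.** Put $F(x)=f(x)+g(b-Ax)$. For $j\ge1$, $x\in\operatorname{dom}f$ and $r=Ax+y^j-b$, apply Lemma 2.1 to $g$ at the points $y^j-r$ and $y^j$. As $\lambda^j=\nabla g(y^j)$, this gives

$$\frac\beta2(1-t)\|r\|^2\le\mathcal L_\beta(x,y^j,\lambda^j)-F(x)\le\frac\beta2(1+t)\|r\|^2. \tag{3.8}$$

Take $x=x^{k+1}$. The lower bound with $j=k$, and the upper bound with $j=k+1$ combined with (3.3), yield
$$\begin{aligned}
E_k&\ge F(x^{k+1})+\frac\beta2(1-t)\|r^k\|^2,\\
E_{k+1}\le\mathcal L_\beta(w^{k+1})&\le F(x^{k+1})+\frac\beta2(1-t)(1-t^2)\|r^k\|^2.
\end{aligned}$$
Subtracting gives (3.7). $\square$

**Remark 3.2** In contrast, $\mathcal L_\beta^h(w^k)$ need not decrease. Let $n=m=1$, $A=1$, $b=0$, $g=0$ and $h(y)=y^2/2$. Let $f(x)=-x$ on $\{0,1\}$ and $f=+\infty$ elsewhere. Assumption A of [6] holds with $L_h=1$, $L=1/20$, $\alpha=9/5$ and $\beta=2$, its threshold for $\beta$ being less than $1.1$. Starting from $w^0=(0,1/8,0)$, we have $\lambda^k=0$ and
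$$x^{k+1}\in\arg\min_{x\in\{0,1\}}\{-x+(x+y^k)^2\},\qquad y^{k+1}=-\tfrac45y^k-\tfrac95x^{k+1}.$$
The sequence is bounded, with $w^1=(0,-0.1,0)$ and $w^2=(1,-1.72,0)$. Since $\mathcal L_\beta^h(x,y,0)=f(x)+2(x+y)^2$,
$$\mathcal L_\beta^h(w^1)=0.02,\qquad\mathcal L_\beta^h(x^2,y^1,\lambda^1)=0.62,\qquad\mathcal L_\beta^h(w^2)=0.0368.$$
So both inequality (3.13) and Lemma 3.1 of [6] fail in this example.

The residual $r^k$ also bounds a subgradient of $\mathcal L_\beta^h$ at $u^k$.

**Lemma 3.3** Let $\zeta=1+\beta+\beta L_h(1+\|A\|)$. For $k\ge1$ there is $\xi^k\in\hat\partial\mathcal L_\beta^h(u^k)$ with $\|\xi^k\|\le\zeta\|r^k\|$.

**Proof.** Put $z=Ax^{k+1}-b$. All terms of $\mathcal L_\beta^h$ other than $f$ are differentiable, so by Remark 2.1 and (3.2) we may take
$$\xi^k=\Big(\beta A^{\mathrm T}\nabla^2h(z)\,r^k,\ \ \beta r^k+\beta\big(\nabla h(z)-\nabla h(-y^k)\big),\ \ -r^k\Big).$$
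The bound follows from $\|\nabla^2h(z)\|\le L_h$ and $\|\nabla h(z)-\nabla h(-y^k)\|\le L_h\|r^k\|$. $\square$

We can now prove the main result. By Remark 3.1, it contains [6, Theorem 3.1].

**Theorem 3.1** Let Assumption 3.1 hold, let $\{w^k\}$ be a bounded sequence generated by (1.3), and let $\mathcal L_\beta^h$ be a KL function. Then
$$\sum_{k=0}^{\infty}\|w^{k+1}-w^k\|<+\infty,$$
and $\{w^k\}$ converges to a critical point $w^*=(x^*,y^*,\lambda^*)$ of $\mathcal L_\beta^h$. This point satisfies

$$A^{\mathrm T}\lambda^*\in\partial f(x^*),\qquad\lambda^*=\nabla g(y^*),\qquad Ax^*+y^*=b. \tag{3.9}$$

**Proof.** *i) A critical cluster point.* Choose a convergent subsequence $u^{k_j}\to w^*$. The values $E_k$, $k\ge1$, are nonincreasing. Lower semicontinuity and the minimality in the $x$-step give
$$\mathcal L_\beta(w^*)\le\lim_{k\to\infty}E_k\le\lim_{j\to\infty}\mathcal L_\beta(x^*,y^{k_j},\lambda^{k_j})=\mathcal L_\beta(w^*).$$
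So $E_k$ decreases to the finite value $\mathcal L_\beta(w^*)$, and hence $f(x^{k_j+1})\to f(x^*)$. By (3.7), $r^k\to0$. Passing to the limit in (3.2) and in the definition of $r^k$ gives (3.9).

Subtracting a constant from $f$, we may assume $\mathcal L_\beta(w^*)=0$. Then $\mathcal L_\beta^h(w^*)=0$ by feasibility, and Lemma 2.1 applied to $h$ gives

$$0\le E_k\le\mathcal L_\beta^h(u^k)\le E_k+\frac{\beta L_h}2\|r^k\|^2\to0. \tag{3.10}$$

Since $\xi^{k_j}\to0$ by Lemma 3.3, we obtain $0\in\partial\mathcal L_\beta^h(w^*)$.

*ii) The KL inequality.* Take $U$, $\eta$ and $\varphi$ from Definition 2.3 at $w^*$. By (3.2) and (3.9),
$$\sqrt M\,\|x^{k+1}-x^*\|\le\|r^k\|+\|y^k-y^*\|,\qquad\|\lambda^k-\lambda^*\|\le\ell\|y^k-y^*\|.$$
Hence there are $\varepsilon>0$ and $k_0\ge1$ with the following property: for $k\ge k_0$ we have $\mathcal L_\beta^h(u^k)<\eta$, and $\|y^k-y^*\|<\varepsilon$ implies $u^k\in U$.

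Let $k\ge k_0$ and $\|y^k-y^*\|<\varepsilon$. If $E_k>0$, then by (3.10) the KL inequality applies at $u^k$. Since $\varphi'$ is nonincreasing, Lemma 3.3 gives

$$1\le\zeta\|r^k\|\,\varphi'\big(\mathcal L_\beta^h(u^k)\big)\le\zeta\|r^k\|\,\varphi'(E_k). \tag{3.11}$$

Multiplying by $\|r^k\|$, and using (3.7) and the concavity of $\varphi$, we get

$$\|r^k\|\le\frac\zeta\delta\big(\varphi(E_k)-\varphi(E_{k+1})\big). \tag{3.12}$$

If $E_k=0$, then $E_{k+1}=0$ and $r^k=0$ by (3.7), so (3.12) holds as well.

*iii) Finite length.* For $k\ge k_0$ define
$$P_k=\|y^k-y^*\|+\frac{2\zeta}\delta\varphi(E_k).$$
Since $P_{k_j}\to0$, there is $N\ge k_0$ with $P_N<\varepsilon$. Whenever $P_k<\varepsilon$, inequality (3.12) holds, and together with (3.4) it gives $P_{k+1}\le P_k$. By induction, (3.12) holds for all $k\ge N$. Summing it yields

$$R_k:=\sum_{i=k}^\infty\|r^i\|\le\frac\zeta\delta\varphi(E_k)\qquad(k\ge N). \tag{3.13}$$

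By (3.5), $\{w^k\}$ has finite length and therefore converges. The sequence $\{u^k\}$ has the same limit, so this limit is $w^*$. $\square$

The same estimates give the rates of [6, Theorem 3.2].

**Theorem 3.2** (Convergence rate) Let Assumption 3.1 hold, and let a sequence $\{w^k\}$ generated by (1.3) converge to $w^*$. Suppose that $\mathcal L_\beta^h$ has the KL property at $w^*$ with $\varphi(s)=cs^{1-\theta}$, where $c>0$ and $\theta\in[0,1)$.

i) If $\theta=0$, then $w^k=w^*$ for all large $k$.

ii) If $0<\theta\le\frac12$, then $\|w^k-w^*\|=O(\tau^k)$ for some $\tau\in(0,1)$.

iii) If $\frac12<\theta<1$, then $\|w^k-w^*\|=O\big(k^{(\theta-1)/(2\theta-1)}\big)$.

**Proof.** The preceding proof used the KL property only at $w^*$, so we keep its notation and conclusions. By (3.5), $\|w^k-w^*\|\le2KR_{k-1}$ for $k>N$, and it suffices to bound $R_k$.

If $E_k=0$ for some $k\ge N$, then $R_k=0$ and all three assertions hold. Otherwise (3.11) gives
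$$0<E_k^\theta\le c(1-\theta)\zeta\|r^k\|\qquad(k\ge N).$$
For $\theta=0$ this contradicts $r^k\to0$, which proves i). For $\theta>0$, put $p=\theta/(1-\theta)$. By the last inequality and (3.13), there is $\gamma>1$ such that
$$0<R_k^{\,p}\le\gamma\|r^k\|=\gamma(R_k-R_{k+1})\qquad(k\ge N).$$

If $\theta\le\frac12$, then $p\le1$, so $R_k\le R_k^{\,p}$ for large $k$. Hence $R_{k+1}\le(1-1/\gamma)R_k$ for large $k$, which proves ii).

If $\theta>\frac12$, then $p>1$, and the convexity of $s\mapsto s^{1-p}$ gives
$$R_{k+1}^{1-p}-R_k^{1-p}\ge(p-1)R_k^{-p}(R_k-R_{k+1})\ge\frac{p-1}\gamma.$$
Summing, $R_k=O(k^{-1/(p-1)})$. As $1/(p-1)=(1-\theta)/(2\theta-1)$, this proves iii). $\square$

**Remark 3.3** The constants $\ell$ and $L_h$ need only be valid on an open ball, centered at the origin, that contains the closures of $\{y^k\}$ and $\{Ax^k-b\}$. Indeed, (3.8) is used only with $x=x^{k+1}$, so every Lipschitz estimate in the proofs involves only points and segments in that ball. Both theorems therefore remain true if $L_h$ in [6] is read as a constant for such a bounded region.

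## 4. Conclusion

Under Assumption 3.1, the second subproblem of the generalized Bregman ADMM contracts the constraint residual. As a result the ordinary augmented Lagrangian decreases, although the Bregman one may not. For a bounded sequence, the KL property of the Bregman augmented Lagrangian at one cluster point then gives finite length and convergence to a critical point, and a KL exponent gives the rates. This establishes both theorems of [6] under their original hypotheses and extends them to the parameter range (1.5), which we do not claim to be sharp.
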